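\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\F}{\mathcal{F}}
\newcommand{\diam}{\mathit{diam}}
\newcommand{\rad}{\mathit{rad}}

\begin{document}

\title{On Recognizing Equilibria in Max-Distance Network Creation Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study how hard it is to decide whether a given network is a Nash equilibrium of the max-distance network creation game. In this game each of $n$ agents buys edges at price $\alpha$ and also pays its largest distance to another agent. Best responses are NP-hard to compute, so one expects recognition to be coNP-complete. We show that, under the Exponential Time Hypothesis (ETH), it is coNP-complete at no fixed price, because equilibria can be recognized in time $2^{2^{O(\sqrt{\log n})}}$. Our main result is that this bound is tight under ETH for every fixed $\alpha\le 1$, up to the constant in the top exponent. At these prices the problem is therefore neither in P nor coNP-complete, unless ETH fails. In contrast, recognizing $\beta$-approximate equilibria is coNP-complete for every fixed $\alpha>0$ and every fixed $\beta\in(1,2)$, and so is recognizing exact equilibria when $\alpha$ is part of the input.
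\end{abstract}

\section{Introduction}

Network creation games, which go back to Fabrikant et al.~\cite{fab}, describe networks whose links are paid for by self-interested agents. In the max-distance game of Demaine et al.~\cite{dem}, an agent pays $\alpha$ for each edge it builds, plus its distance to the agent farthest from it. The networks predicted by the model are its Nash equilibria, and most research concerns their shape and their social cost.

Wang~\cite{wang} proved that every equilibrium of this game is a tree when $\alpha>19$. That paper also remarks on an obstacle to searching for other equilibria by computer: finding an optimal strategy for one agent is NP-hard. However, hardness of best responses concerns arbitrary networks. An equilibrium test needs an exact best response for one agent only when the rest of the network already looks stable, and the structural arguments of~\cite{wang} show how restrictive stability is. This suggests a question.
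\begin{quote}
\emph{Can a stable-looking network hide a hard best-response problem? That is, how hard is it to recognize an equilibrium?}
\end{quote}

The main contribution of this paper is an answer for every fixed $\alpha\le1$: under ETH, the optimal running time is
\[
2^{2^{\Theta(\sqrt{\log n})}}
\]
(Theorems~\ref{upper} and~\ref{lower}). This is larger than every quasi-polynomial and smaller than $2^{n^\varepsilon}$ for every $\varepsilon>0$. Under ETH, recognizing equilibria of the unmodified game is thus a problem of intermediate complexity (Corollary~\ref{inter}). The upper bound is unconditional and holds at every fixed price. For $1<\alpha\le 19$ we prove no lower bound.

Both the fixed price and the exactness of the equilibrium matter. The problem is coNP-complete if $\alpha$ is part of the input (Theorem~\ref{input}). It is also coNP-complete at every fixed price if agents tolerate a fixed factor $\beta\in(1,2)$ (Theorem~\ref{approx}). So under ETH, approximate equilibria are strictly harder to recognize than exact ones. Table~\ref{summary} collects the results.

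\begin{table}
\centering
\caption{Complexity of recognizing equilibria.}\label{summary}
\begin{tabular}{l|l|l}
Edge price & Exact & $\beta$-approximate, $1<\beta<2$\\ \hline
part of the input & coNP-complete & coNP-complete\\
fixed, $\alpha\le1$ & time $2^{2^{\Theta(\sqrt{\log n})}}$ under ETH & coNP-complete\\
fixed, $1<\alpha\le19$ & time $2^{2^{O(\sqrt{\log n})}}$ & coNP-complete\\
fixed, $\alpha>19$ & in P (by \cite{len,wang}) & coNP-complete
\end{tabular}
\end{table}

\section{Related Work}

Computing a best response is NP-hard in the sum-distance game~\cite{fab} and in the max-distance game~\cite{ms}. The closest work on recognition is by Lenzner~\cite{len}, who gave polynomial-time equilibrium tests for trees in both games. He also showed that in the max-distance game, a general network that is stable under single-edge changes can be a factor $\Omega(n)$ away from equilibrium. We know of no earlier subexponential test for general networks, and of no earlier lower bound for recognition in this game at a fixed price.

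On the structural side, Mihal\'ak and Schlegel~\cite{ms} proved that equilibria are trees for $\alpha>129$, and Wang~\cite{wang} lowered the bound to $19$. The key step in~\cite{wang} lets an agent redirect an edge outside a shortest path tree to the root of that tree. We use this move in Lemma~\ref{few}. The ball-growing argument of Demaine et al.~\cite{dem} bounds the diameter of an equilibrium by $O((1+\alpha)4^{\sqrt{\log n}})$. We repeat it in Lemma~\ref{diameter} because our algorithm needs an explicit constant.

Schlegel~\cite{sch} recently constructed equilibria of diameter $2^{\Omega(\sqrt{\log n})}$ at $\alpha=1$. He subdivides the bipartite double cover of a distance-uniform graph of Lavrov, Loh and Messegu\'e~\cite{llm}, lets each subdivision vertex buy both of its edges, and refutes each deviation by exhibiting a vertex that stays far away. Our reduction borrows these three ideas, with a Sierpi\'nski-type graph~\cite{hkz} as the base. His profile is not an equilibrium for $\alpha<1$ \cite[Remark~4.2]{sch}. Our new ingredients are links that make stability depend on a set cover instance, and a system of six vertex types that makes the construction work for all $\alpha\le1$.

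\section{Game Model}

There is a set $V$ of $n\ge3$ agents. A strategy of $v$ is a set $s_v\subseteq V\setminus\{v\}$, and we say that $v$ \emph{buys} the edges $(v,u)$ with $u\in s_v$. The bought edges form an undirected graph $G$. We use $G$ also for the strategy profile, so the buyer of each edge is part of the input. The cost of $v$ is
\[
c_G(v)=\alpha|s_v|+D_G(v),\qquad D_G(v)=\max_{u\in V}d_G(v,u),
\]
where $\alpha>0$ is rational. We call $D_G(v)$ the \emph{usage cost}. Its minimum and maximum over $v$ are $\rad(G)$ and $\diam(G)$. Logarithms are binary.

For rational $\beta\ge1$, the profile $G$ is a \emph{$\beta$-approximate equilibrium} if $c_G(v)\le\beta\, c_{G'}(v)$ whenever $G'$ arises from $G$ by a change of the strategy of $v$. For $\beta=1$ we call $G$ an \emph{equilibrium graph}. An equilibrium graph is connected, and none of its edges is bought twice.

If $v$ changes its strategy to $Q$, then every $y\ne v$ satisfies
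\begin{equation}\label{dev}
d_{G'}(v,y)\ \ge\ \min\Bigl\{d_G(v,y),\ 1+\min_{q\in Q}d_G(q,y)\Bigr\}.
\end{equation}
Indeed, a shortest path from $v$ in $G'$ either lies in $G$, or consists of an edge to $Q$ followed by a path in $G-v$.

ETH~\cite{ip} states that, for some $\delta>0$, satisfiability of 3-CNF formulas with $N$ variables cannot be decided in time $O(2^{\delta N})$. For a family $\F$ of nonempty sets with union $U$, let $\tau$ be the least number of members of $\F$ that cover $U$. Our hardness proofs use one external result.

\begin{proposition}[\cite{bglr}, see also \cite{ds}]\label{gap}
For every constant $C>1$ it is NP-hard, given $(U,\F)$ and an integer $r$, to distinguish $\tau\le r$ from $\tau\ge Cr$.
\end{proposition}

We may assume $|U|\ge2$ and $1\le r\le|U|$. We also assume throughout that \emph{$\F$ contains all subsets of $U$ of size one or two}. Adding these sets does not increase $\tau$ and at most halves it, so Proposition~\ref{gap} remains true.

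\section{Recognizing Equilibrium Graphs}

We first show that an equilibrium test only has to enumerate sets of $O(1+\diam(G)/\alpha)$ vertices (Subsection~\ref{sec:upper}). We then turn a set system into a network of prescribed diameter (Subsection~\ref{sec:net}), which for $\alpha\le1$ is stable when $\tau$ is large and unstable when $\tau$ is small (Subsection~\ref{sec:stab}). The theorems follow in Subsection~\ref{sec:thm}.

\subsection{Upper Bound on Running Time}\label{sec:upper}

This subsection gives two necessary conditions for equilibrium that are easy to check (Lemmas~\ref{few} and~\ref{diameter}), and then the algorithm (Lemma~\ref{algo}). The first condition implies that no agent buys more than $4+3/\alpha$ edges that lie on cycles.

\begin{lemma}\label{few}
Let $v$ be a vertex of an equilibrium graph $G$. There is a component $K_0$ of $G-v$ such that $v$ buys at most $4+3/\alpha$ edges into $K_0$, and every other component is joined to $v$ by exactly one edge.
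\end{lemma}

\begin{proof}
Put $e=D_G(v)$, choose $x$ with $d_G(v,x)=e$, and let $K_0$ be the component containing $x$. Since $x$ could buy an edge to $v$, we have $D_G(x)\le e+1+\alpha$. Let $Z$ be the set of vertices $y\neq v$ such that all shortest $x$-$y$-paths pass through $v$. For $y\in Z$ we have $d_G(x,y)=e+d_G(v,y)$, and therefore
\[
d_G(v,y)\le1+\alpha\qquad\text{and}\qquad D_G(y)\ge e+d_G(v,y).
\]

Let $T$ be a shortest path tree rooted at $v$, and suppose that $y\in Z$ buys an edge outside $T$. If $d_G(v,y)\ge2$, then swapping this edge for $(y,v)$ lowers the usage cost of $y$ from at least $e+2$ to at most $e+1$. If $d_G(v,y)=1$, then removing it saves $\alpha$ and leaves usage cost at most $e+1\le D_G(y)$. Both are impossible. All edges at $v$ belong to $T$, so $Z\cup\{v\}$ induces a subgraph of $T$. Every component other than $K_0$ lies in $Z$, and hence is joined to $v$ by exactly one edge.

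Every vertex of $K_0\setminus Z$ is within distance $e+1+\alpha$ of $x$ in $G-v$. For $y\in K_0\cap Z$, take a shortest path in $K_0$ from $y$ to $K_0\setminus Z$, a set that contains $x$. Without its last edge, this is a path in $T-v$ between vertices of depth at most $1+\alpha$, so it has at most $2\alpha$ edges. Thus all of $K_0$ is within distance $e+3\alpha+2$ of $x$ in $G-v$.

If $v$ replaces the $j$ edges it buys into $K_0$ by one edge to $x$, its usage cost rises by at most $3\alpha+3$. Hence $(j-1)\alpha\le3\alpha+3$. \qed
\end{proof}

\begin{lemma}[after \cite{dem}]\label{diameter}
Every equilibrium graph $G$ satisfies $\diam(G)\le32(\alpha+2)\,4^{\sqrt{\log n}}$.
\end{lemma}

\begin{proof}
Let $b(\rho)$ be the least size of a ball of radius $\rho$. Suppose that $\rho\ge 2$ is an integer with $4\rho\le\rad(G)$. Given $u$, choose a maximal set $P$ of vertices at distance $3\rho$ from $u$ whose pairwise distances exceed $2\rho$. If $u$ also buys edges to $P$, every vertex at distance at least $3\rho$ comes closer by at least $\rho-1$. The other vertices are already within distance $D_G(u)-\rho$. So $\alpha|P|\ge\rho-1$. The balls of radius $\rho$ around $P$ are disjoint and lie within distance $4\rho$ of $u$, which gives
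\[
b(4\rho)\ge\frac{\rho-1}{\alpha}\,b(\rho).
\]
For $\rho_i=4^i(\lceil\alpha\rceil+1)$ we have $(\rho_i-1)/\alpha\ge4^i$. Thus $\rho_m\le\rad(G)$ implies $n\ge2^{m(m-1)}$. This fails for $m=\lceil\sqrt{\log n}\rceil+1$, so $\diam(G)\le2\rad(G)<2\rho_m$ for this $m$. \qed
\end{proof}

\begin{lemma}\label{algo}
Whether a connected profile $G$ is an equilibrium graph can be decided in time $n^{O(1+\diam(G)/\alpha)}$, up to a factor polynomial in the encoding length of $\alpha$.
\end{lemma}

\begin{proof}
Reject if an edge is bought twice or if the conclusion of Lemma~\ref{few} fails at some vertex. Otherwise fix $v$, take $K_0$ as in that conclusion, and put $h=5+(3+\diam(G))/\alpha$.

Let $Q$ be an improving strategy for $v$. Then $|Q|<|s_v|+\diam(G)/\alpha$. Every component $K'\ne K_0$ of $G-v$ satisfies $|Q\cap K'|\ge|s_v\cap K'|$, since otherwise it would be cut off from $v$. So every component $K$ satisfies
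\[
|Q\cap K|\ \le\ |Q|-\!\!\sum_{K'\notin\{K,K_0\}}\!\!|s_v\cap K'|\ <\ |s_v\cap(K\cup K_0)|+\frac{\diam(G)}{\alpha}\ \le\ h .
\]

Let $I$ be the set of agents that buy an edge to $v$. A strategy $Q$ gives usage cost at most $R$ exactly when every vertex of $G-v$ is within distance $R-1$ of $Q\cup I$ in $G-v$. This is a separate condition on each component. Let $\gamma(K,R)$ be the least size of a subset of $K$ with at most $h$ elements that meets the condition on $K$, or $\infty$ if there is none. All these values can be found by enumeration in time $n^{h+O(1)}$. Agent $v$ can improve if and only if
\[
\min_{1\le R\le n}\Bigl(R+\alpha\sum_K\gamma(K,R)\Bigr)<c_G(v).
\]
We test this for every $v$. \qed
\end{proof}

\subsection{A Network Built from a Set System}\label{sec:net}

This subsection defines the network used in all our reductions and bounds its distances. Fix $L=2^k$ with $k\ge1$, and put $\Delta=4L+3$. The building block is a discrete Sierpi\'nski simplex. We write $\mathbf e_c$ for the unit vector of coordinate $c$.

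\begin{lemma}\label{simplex}
For every finite alphabet $\Sigma$ with $|\Sigma|\ge3$ there is a graph $S$ on at most $|\Sigma|^{k+1}$ vertices with the following properties.
\begin{enumerate}
\item[(a)] Its vertices are nonnegative integer vectors indexed by $\Sigma$ with coordinate sum $L$. They include the \emph{corner} $[c]=L\mathbf e_c$ for each $c\in\Sigma$.
\item[(b)] Along an edge, each coordinate changes by at most one.
\item[(c)] Any two vertices, equal or not, are joined by a walk of length exactly $L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $S_0$ be the complete graph on the unit vectors. Let $S_{i+1}$ be the union of the translates $2^i\mathbf e_c+S_i$ over $c\in\Sigma$, and put $S=S_k$. The size bound, (a) and (b) follow by induction.

The translates for $c$ and $c'$ share the vertex $2^i(\mathbf e_c+\mathbf e_{c'})$, so $S_i$ has diameter at most $2^i$. As $L\ge2$, any two vertices of $S$ are joined by a walk of length between $1$ and $L$. Every edge lies in a triangle, so the walk can be lengthened one unit at a time. \qed
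\end{proof}

Let $(U,\F)$ be a set system. A \emph{type} is an element of $\mathbb Z_6$. Two types are \emph{similar} if their difference is $0$ or $\pm1$, and \emph{dissimilar} otherwise. A \emph{class} is a pair $(u,t)\in U\times\mathbb Z_6$. Let $\Pi$ be the set of unordered pairs of distinct classes with similar types.

We apply Lemma~\ref{simplex} to the alphabet $\Sigma=\F\sqcup\Pi$. Each letter $c$ has a \emph{support} $\sigma(c)\in\F$, given by $\sigma(F)=F$ for $F\in\F$ and $\sigma(\{(u,t),(u',t')\})=\{u,u'\}$.

\begin{definition}[The Network $G_L$]
The \emph{hubs} are the triples $(u,t,x)\in U\times\mathbb Z_6\times V(S)$. Such a hub has element $u$, type $t$, class $(u,t)$ and position $x$. Hubs are joined in three ways.
\begin{itemize}
\item A \emph{step} joins $(u,t,x)$ and $(u,t+3,x')$ whenever $(x,x')$ is an edge of $S$.
\item A \emph{set link} with letter $F\in\F$ joins $(u,t,[F])$ and $(u',t',[F])$ whenever $u,u'\in F$ and $t,t'$ are dissimilar. Here $u=u'$ is allowed.
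\item The \emph{direct link} with letter $\pi=\{(u,t),(u',t')\}\in\Pi$ joins $(u,t,[\pi])$ and $(u',t',[\pi])$.
\end{itemize}
Each step and each set link is a path of length two. Its middle vertex is a new agent, called a \emph{connector}, that buys both edges. Each direct link is a single edge, bought by an arbitrary one of its ends.
\end{definition}

A hub buys at most one edge, and the two neighbors of a connector have dissimilar types. A path between hubs is a sequence of steps and links. Only steps change the position, and only links change the element. Since $L$ is even, Lemma~\ref{simplex}(c) gives
\begin{equation}\label{class}
d_{G_L}(a,a')\le2L\quad\text{for hubs $a,a'$ of the same class.}
\end{equation}

\begin{lemma}\label{diamG}
$\diam(G_L)\le\Delta$.
\end{lemma}

\begin{proof}
Consider hubs in classes $(u,t)$ and $(u',t')$. If the types are similar, the classes are equal or joined by a direct link, so the hubs are within distance $4L+1$ by~\eqref{class}. Otherwise the classes are joined by a set link with letter $\{u,u'\}$, and the distance is at most $4L+2$. Hence every hub is within distance $4L+3$ of every connector.

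Among any four types, two are similar. So for any two connectors, some neighbor of the first and some neighbor of the second have similar types. The connectors are then within distance $1+(4L+1)+1$. \qed
\end{proof}

The next two lemmas give lower bounds on distances. Write $z(u,t)$ for the hub $(u,t,[\{u\}])$.

\begin{lemma}\label{hubs}
Let $a=(u_0,t,x)$ be a hub and let $u\ne u_0$. Let $0\le g<L$ be an integer such that $x_c\le g$ for every letter $c$ with $u\in\sigma(c)$. Then for every type $t'$,
\[
d_{G_L}(a,z(u,t'))\ge4L-2g+1,
\]
and the inequality is strict if $t'$ and $t+3g$ are dissimilar.
\end{lemma}

\begin{proof}
A path from $a$ to $z(u,t')$ contains a link between a hub with element $u$ and a hub with another element. Its letter $c$ satisfies $u\in\sigma(c)$ and $c\ne\{u\}$. Coordinate $c$ of the position rises from at most $g$ to $L$ before this link, and falls from $L$ to $0$ after it. So the path has at least $2L-g$ steps and at least one link, which proves the inequality.

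In case of equality, the path consists of exactly $2L-g$ steps and one direct link. Then $t'$ is similar to $t+3(2L-g)$, which equals $t+3g$ in $\mathbb Z_6$. \qed
\end{proof}

\begin{lemma}\label{far}
Let $p$ be a vertex and $Q$ a set of vertices of $G_L$, and put $g=\lfloor4(|Q|+1)L/\tau\rfloor$. If $g<L$, there is a connector $y\notin Q\cup\{p\}$ with
\[
d_{G_L}(p,y)\ge\Delta-2g\qquad\text{and}\qquad d_{G_L}(q,y)\ge\Delta-1-2g\quad\text{for all }q\in Q.
\]
\end{lemma}

\begin{proof}
Let $A$ consist of the hubs in $Q\cup\{p\}$ and the neighbors of the connectors in $Q\cup\{p\}$. Then $|A|\le2(|Q|+1)$. For each $(u_0,t_0,x)\in A$, select the set $\{u_0\}$ and the supports of all letters $c$ with $x_c\ge g+1$. The coordinates of $x$ sum to $L$, so each hub selects at most $1+L/(g+1)\le2L/(g+1)$ members of $\F$. In total at most $4(|Q|+1)L/(g+1)<\tau$ sets are selected, and some $u\in U$ lies in none of them. Lemma~\ref{hubs} applies to this $u$ and every hub of $A$.

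Let $t$ be the type of $p$ if $p$ is a hub, and let $t=0$ otherwise. Let $y$ be the connector of the set link between $z(u,t+3g+2)$ and $z(u,t+3g-2)$. Its neighbors are not in $A$, so $y\notin Q\cup\{p\}$.

By Lemma~\ref{hubs}, every hub of $A$ is at distance at least $\Delta-1-2g$ from $y$. Hence every connector in $Q\cup\{p\}$ is at distance at least $\Delta-2g$ from $y$. If $p$ is a hub, the strict inequality holds for both neighbors of $y$, so again $d_{G_L}(p,y)\ge\Delta-2g$. \qed
\end{proof}

Finally, we show that the buyer of a direct link needs it.

\begin{lemma}\label{critical}
After a direct link is removed from $G_L$, its ends are at distance at least $\Delta+1$.
\end{lemma}

\begin{proof}
Let the link have letter $\pi$ and ends $a,a'$, and suppose that another $a$-$a'$-path has length at most $4L+3$. Steps lead from a class $(u,t)$ only to $(u,t)$ and $(u,t+3)$, so the path contains a link. None of its links has letter $\pi$. Hence it has at least $L$ steps before its first link and at least $L$ steps after its last link.

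If it has more than $2L$ steps, it consists of $2L+1$ steps and one direct link. The types of $a$ and $a'$ then differ by $2$, $3$ or $4$, although they are similar.

So it has exactly $2L$ steps. Its links are then consecutive, have a common letter $c\neq\pi$, and have total length at most $3$. Since $L$ is even, they lead from the class of $a$ to the class of $a'$. If $c\in\F$, there is room for only one set link, and it joins dissimilar types. If $c\in\Pi$, there is only one link with this letter, and it joins the pair of classes $c\ne\pi$. Both cases are impossible. \qed
\end{proof}

\subsection{Stability and the Cover Number}\label{sec:stab}

This subsection shows that, for $\alpha\le1$, the network $G_L$ is stable if $\alpha\tau$ is a large multiple of $L$ (Lemma~\ref{stable}). If $\alpha\tau$ is much smaller than $L$, one agent can almost halve its cost (Lemma~\ref{unstable}).

\begin{lemma}\label{stable}
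If $\alpha\le1$ and $\tau\ge96L/\alpha$, then $G_L$ is an equilibrium graph.
\end{lemma}

\begin{proof}
Let $v$ be an agent that buys $i$ edges, so $i\le2$. By Lemma~\ref{diamG} its cost is at most $\alpha i+\Delta$. Let it change to a strategy $Q$ of size $j$, giving the graph $G'$. Put
\[
g=\lfloor4(j+1)L/\tau\rfloor\le\alpha(j+1)/24 .
\]
Then $D_{G'}(v)\ge\Delta-6g$. For $g<L$ this follows from~\eqref{dev} and Lemma~\ref{far} with $p=v$. For $g\ge L$ it holds because $\Delta\le6L$.

If $j\ge3$, then $6g\le\alpha(j+1)/4\le\alpha(j-2)$, so the new cost is at least $2\alpha+\Delta$. If $i\le j\le2$, then $g=0$ and the new cost is at least $\alpha j+\Delta$. There remain three cases with $j<i$.
\begin{enumerate}
\item[(a)] A hub removes its direct link. By Lemma~\ref{critical} its new cost is at least $\Delta+1\ge\alpha+\Delta$.
\item[(b)] A connector buys nothing. It is then isolated.
\item[(c)] A connector $v$ buys a single edge $(v,p)$. Apply Lemma~\ref{far} to the vertex $p$ and the set $\{v\}$, again with $g=0$. It gives $y\ne v$ with $d_{G_L}(p,y)\ge\Delta$. Since $v$ is a leaf of $G'$, its new cost is at least $\alpha+\Delta+1\ge2\alpha+\Delta$.
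\end{enumerate}
In no case does $v$ improve. \qed
\end{proof}

\begin{lemma}\label{unstable}
There is a set $P$ of at most $6\tau$ hubs such that every vertex of $G_L$ is within distance $2L+3$ of $P$. There is also a hub $o$ with $D_{G_L}(o)\ge4L+1$. In particular, $o$ has a strategy of cost at most $6\alpha\tau+2L+4$.
\end{lemma}

\begin{proof}
For each set $F$ of a minimum cover, fix $u_F\in F$ and put the six hubs $(u_F,t,[F])$ into $P$. Consider a hub $(u,t,x)$ and a set $F$ of the cover that contains $u$. By~\eqref{class}, the hub is within distance $2L$ of $(u,t,[F])$, which is joined to $(u_F,t+3,[F])$ by a set link. So hubs are within distance $2L+2$ of $P$, and connectors are within distance $2L+3$.

Take $o=z(u_0,0)$ for any $u_0\in U$. Lemma~\ref{hubs}, with $g=0$ and any $u\ne u_0$, gives $D_{G_L}(o)\ge4L+1$. The required strategy is $P\setminus\{o\}$. \qed
\end{proof}

\subsection{Exact and Approximate Nash Equilibria}\label{sec:thm}

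We now combine the lemmas, beginning with the matching bounds for exact equilibria.

\begin{theorem}\label{upper}
For every fixed $\alpha>0$, equilibrium graphs can be recognized in time $n^{O(4^{\sqrt{\log n}})}=2^{2^{O(\sqrt{\log n})}}$.
\end{theorem}

\begin{proof}
Reject if $G$ is disconnected or violates the bound of Lemma~\ref{diameter}. Otherwise apply Lemma~\ref{algo}. \qed
\end{proof}

\begin{theorem}\label{lower}
Fix $\alpha\in(0,1]$ and $\beta\in[1,2)$. From a 3-CNF formula with $N$ variables one can compute, in time $2^{O(\log^2N)}$, a profile that is an equilibrium graph if the formula is unsatisfiable, and is not a $\beta$-approximate equilibrium if it is satisfiable.

Consequently, under ETH there is $\varepsilon>0$ such that no algorithm distinguishes equilibrium graphs from profiles that are not $\beta$-approximate equilibria in time $O\bigl(2^{2^{\varepsilon\sqrt{\log n}}}\bigr)$.
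\end{theorem}

\begin{proof}
Choose an integer $\lambda\ge2$ with $2+10/\lambda\le4/\beta$. Apply Proposition~\ref{gap} with $C=192\lambda/\alpha$ to obtain $(U,\F,r)$ of size polynomial in $N$. Let $L$ be the power of two with $\lambda r\le L<2\lambda r$, and output $G_L$.

If the formula is unsatisfiable, then $\tau\ge Cr\ge96L/\alpha$, and Lemma~\ref{stable} applies. If it is satisfiable, then $\tau\le r$. The hub $o$ of Lemma~\ref{unstable} can then lower its cost from at least $4L+1$ to at most
\[
6r+2L+4\le(2+10/\lambda)L\le4L/\beta .
\]

The network has at most $6|U||\Sigma|^{k+1}$ hubs and at most one connector per pair of hubs. Here $|\Sigma|=N^{O(1)}$ and $k=O(\log N)$. So it can be built in time $2^{O(\log^2N)}$, and $\sqrt{\log n}\le a\log N$ for a constant $a$. For $\varepsilon=1/(2a)$, an algorithm as in the statement would decide satisfiability in time $2^{O(\sqrt N)}$. \qed
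\end{proof}

\begin{corollary}\label{inter}
Assume ETH. For every fixed $\alpha>0$, recognizing equilibrium graphs is in coNP but is not coNP-complete. For every fixed $\alpha\le1$, it cannot be done in polynomial or quasi-polynomial time.
\end{corollary}

\begin{proof}
An improving strategy certifies that a profile is not an equilibrium. By Theorem~\ref{upper}, a polynomial-time reduction from unsatisfiability would decide 3-SAT in time $2^{2^{O(\sqrt{\log N})}}=2^{o(N)}$. The last claim follows from Theorem~\ref{lower} with $\beta=1$. \qed
\end{proof}

The reduction is superpolynomial only because $L$ must be comparable to $\alpha r$. If the price may depend on the instance, a constant $L$ suffices.

\begin{theorem}\label{input}
If $\alpha$ is part of the input, recognizing equilibrium graphs is coNP-complete.
\end{theorem}

\begin{proof}
Membership is as before. Use Proposition~\ref{gap} with $C=768$, and put $L=8$ and $\alpha=1/r$. The network $G_8$ has polynomial size. If $\tau\ge Cr$, it is an equilibrium graph by Lemma~\ref{stable}. If $\tau\le r$, the hub $o$ can lower its cost from at least $33$ to at most $26$. \qed
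\end{proof}

Subdividing all edges has much the same effect as lowering the price. It need not preserve exact stability, but approximate stability survives.

\begin{theorem}\label{approx}
For every fixed $\alpha>0$ and every fixed $\beta\in(1,2)$, recognizing $\beta$-approximate equilibria is coNP-complete.
\end{theorem}

\begin{proof}
Membership is as before. Fix a power of two $L\ge2$ with
\[
\frac{4L+5}{4L+1}\le\beta<\frac{4L+1}{2L+6},
\]
and use Proposition~\ref{gap} with a constant $C>4L(4L+1)(7+1/\alpha)$. Put $M=\lceil6\alpha r\rceil$. Obtain $H$ from $G_L$ by replacing every edge by a path of $M$ edges. Each edge of this path is bought by its end nearer to the original buyer.

The profile $H$ has polynomial size, and every agent buys at most two edges. Distances between original vertices are multiplied by $M$. Every vertex $w$ is within distance $M/2$ of a nearest original vertex $\bar w$. By Lemma~\ref{diamG}, every agent has cost at most $2\alpha+M(\Delta+1)\le M(4L+5)$.

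Suppose that $\tau\ge Cr$. We claim that every strategy $Q$ of every agent $v$ costs at least $M(4L+1)$. This is clear if $\alpha|Q|\ge M(4L+1)$. Otherwise $|Q|+1\le(4L+1)(7+1/\alpha)r$, and so $4(|Q|+1)L<\tau$. Apply Lemma~\ref{far} to $\bar v$ and $\{\bar q:q\in Q\}$, with $g=0$. It gives an original vertex $y$ whose distance in $H$ from $v$ and from each $q\in Q$ is at least $M(4L+2)-M/2$. The claim follows from~\eqref{dev}. Hence $H$ is a $\beta$-approximate equilibrium.

Suppose that $\tau\le r$, and take $o$ and $P$ from Lemma~\ref{unstable}. The cost of $o$ in $H$ is at least $M(4L+1)$. With the strategy $P\setminus\{o\}$ it is at most
\[
6\alpha r+1+M(2L+3)+M/2\le M(2L+6).
\]
Hence $H$ is not a $\beta$-approximate equilibrium. \qed
\end{proof}

The gap in Theorem~\ref{lower} cannot be widened to $\beta=2$. This follows from the $k$-center argument of Hochbaum and Shmoys~\cite{hs}.

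\begin{proposition}\label{two}
For every $\alpha$, one can in polynomial time either find an improving strategy for some agent or certify that the profile is a $2$-approximate equilibrium.
\end{proposition}

\begin{proof}
Fix $v$, let $I$ be the set of agents that buy an edge to $v$, and measure distances in $G-v$. For $1\le R\le n$, let $W_R$ be the set of vertices not within distance $R-1$ of $I$. Let $P_R$ be a maximal subset of $W_R$ with pairwise distances greater than $2(R-1)$. The strategy $P_R$ has usage cost at most $2R-1$.

Let $Q$ be a best response and $R$ its usage cost. Every vertex of $P_R$ is within distance $R-1$ of a vertex of $Q$, and no vertex of $Q$ serves two of them. So $|P_R|\le|Q|$, and $P_R$ costs at most twice as much as $Q$. If none of the strategies $P_R$ is improving for any agent, the profile is therefore a $2$-approximate equilibrium. \qed
\end{proof}

\section{Conclusion}

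We have studied how much computation it takes to confirm that a network is stable in the max-distance game. At a fixed price, stability bounds both the diameter and the number of cycle edges that an agent buys, and this gives a test that runs in time $2^{2^{O(\sqrt{\log n})}}$. For $\alpha\le1$, networks that obey these bounds can still encode set cover instances large enough to make this running time optimal under ETH, up to the constant in the top exponent.

We have not determined the complexity for $1<\alpha\le19$. Our construction needs $\alpha\le1$, because a connector can give up an edge and lose only one unit of usage cost. By Lemma~\ref{algo}, recognition is polynomial at every fixed price at which equilibria have bounded diameter. A constant diameter bound for each $\alpha>1$ would therefore place the transition exactly at $\alpha=1$, under ETH. It would also be interesting to know whether the sum-distance game has a range of prices with a similar intermediate complexity.

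\end{document}
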